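\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\cS{\mathcal{S}}
\def\cY{\mathcal{Y}}
\def\cM{\mathcal{M}}
\def\Elab{\mathcal{E}^{\mathrm{lab}}}
\def\Eunl{\mathcal{E}^{\mathrm{unl}}}
\def\capa{\mathrm{Cap}}

\begin{document}
\title{A Capacity Formula for the Minimax Excess Risk of Detectors Based on Estimated Priors in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $d$-dimensional signal has a known density under each hypothesis in a set $\cS$, and the prior on $\cS$ must be learned from $n$ training data. We determine the minimax excess risk up to an additive error that vanishes as $d\to\infty$, uniformly in $\cS$ and $n$. Two models are covered. The first is an identifiable memoryless channel with a compact input alphabet, positive and regular densities, and a per-coordinate loss. The second is Gaussian noise with a power constraint and squared error. In both, the minimax excess risk is the largest expected Bayes loss that a prior can place on the event that the information density exceeds $\log n$. Up to a shift of $\log n$ of any order larger than $\sqrt d$, this is the classical minimax risk that remains after deleting from $\cS$ the best subset of Shannon capacity at most $\log n$. The value is the same for labeled and unlabeled data. For unrestricted priors on a memoryless channel, it becomes a single-letter function of $(\log n)/d$ that vanishes above capacity, with a Gaussian transition governed by the channel dispersion. With labels, plugging in the Maximum Likelihood Estimate (MLE) of the prior succeeds at every exponent above capacity. Without labels, we give a binary example where it still fails at eight times the capacity.
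\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} receiver often knows its noise much better than it knows its source. For example, the response of each sensor in an array may be calibrated, while the joint law of the states being sensed is unknown and highly dependent. Two classical approaches are available:
\begin{enumerate}
\item Guard against the worst hypothesis, as in Wald's minimax theory \cite{Wald}.
\item Learn the prior from training data, as in Robbins' empirical Bayes theory \cite{Robbins}.
\end{enumerate}

Jiao, Zhang, and Nowak \cite{JZN} analyzed the second approach for two hypotheses. They showed that the MLE of the prior attains the minimax rate with labeled data, and attains the same rate with unlabeled data when the two densities are separated. When the hypothesis is itself a long vector, the prior has exponentially many parameters, and the questions behind their work arise again. How many data does it take to approach the Bayes risk? What are the labels worth? Is the MLE still the right estimate? We answer these questions in high dimensions, and find that the optimal detector combines the two approaches.

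We begin with the notation. The hypothesis $Y=(Y_1,\ldots,Y_d)$ lies in a known nonempty Borel set $\cS$ and has an unknown prior $q$, which may be any probability measure on $\cS$. Given $Y=y$, the signal $X$ has a known density $p_y$. Its marginal density is $p_q=\int p_y\,dq(y)$. A detector $f$ maps $X$ to an action, possibly at random, and has risk
\[R_q(f):=\E_q L(Y,f(X)).\]
Let $f_q$ be a Bayes detector and let $R_q^*=R_q(f_q)$. Throughout, one of the following two assumptions is in force.

\emph{Assumption (M), memoryless model.} We have $\cS\subset\cY^d$, where $\cY$ is a compact subset of a Euclidean space with at least two points, and
\[p_y(x)=\prod_{j=1}^d w(x_j|y_j),\qquad L(y,a)=\frac1d\sum_{j=1}^d\ell(y_j,a_j).\]
The functions $w$ and $\ell$ do not depend on $d$ and satisfy the following conditions.
\begin{enumerate}
\item $w(\cdot|u)$ is the density of a law $W_u$ with respect to a probability measure $\nu$. For each $x$ it is positive and continuous in $u$. The map $u\mapsto W_u$ is Lipschitz in total variation, and $\sup_u\int\omega^3dW_u<\infty$, where $\omega(x):=\max_{u,u'}\log[w(x|u)/w(x|u')]$.
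\item Distinct probability measures $\mu$ on $\cY$ give distinct mixtures $W_\mu=\int W_u\,d\mu(u)$.
\item The actions $a_j$ lie in a compact metric space, $\ell$ is continuous, and $\min_a\ell(u,a)=0$ for every $u$.
\end{enumerate}
The last normalization does not affect excess risks. Examples are finite channels with positive entries and linearly independent rows, normal means in a compact interval, and Poisson means in a compact subinterval of $(0,\infty)$. The loss may be the symbol error rate when $\cY$ is finite, or the squared error.

\emph{Assumption (G), Gaussian model.} For a fixed $s>0$, both $\cS$ and the actions lie in the ball $\mathbb B=\{y:\|y\|^2\le sd\}$, every point of $\mathbb B$ is an action, and
\[X\sim N(y,I_d),\qquad L(y,a)=\|y-a\|^2/d.\]

The training data are $n\ge1$ independent copies of $(X,Y)$ in the labeled case, and of $X$ in the unlabeled case. We study the minimax excess risk
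\[\inf_{\widehat f}\sup_q\ \E[R_q(\widehat f)]-R_q^*,\]
denoted by $\Elab_n$ and $\Eunl_n$ in the two cases. Clearly $\Elab_n\le\Eunl_n$.

In a fixed dimension, the rates of empirical Bayes methods are well understood (see Jiang and Zhang \cite{JiangZhang}, Polyanskiy and Wu \cite{PW}, and Chen and Wu \cite{ChenWu}). Multivariate bounds, such as those of Saha and Guntuboyina \cite{SG}, contain a power of $\log n$ that grows with $d$, and do not describe the regime $\log n=O(d)$. Information-theoretic thresholds are known for related tasks. Han and Verd\'u \cite{HanVerdu} showed that capacity governs the number of inputs needed to approximate a channel's output law, and Chatterjee and Diaconis \cite{CD} proved a similar threshold for importance sampling. Biroli, Bonnaire, de Bortoli, and M\'ezard \cite{Biroli} used statistical physics to locate the noise level at which the empirical denoiser collapses onto its training set. These results concern output approximation or a particular estimator, rather than the best possible detector. Romanov and O.~Ordentlich \cite{RO} showed that capacity determines whether labels help in estimating the centers of a random Gaussian mixture, which is a different objective. Estimating a loss from noisy data alone underlies the universal denoiser of Weissman et al.\ \cite{DUDE}. E.~Ordentlich \cite{Ord} asked whether one can always denoise as well as the better of two arbitrary denoisers, and proved by randomization that one can on the binary symmetric channel. We need a stronger statement of this kind, Lemma~\ref{lem.select}.

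Our results are expressed through the information density and the part of the Bayes risk carried by its upper tail:
\[\imath_q:=\log\frac{p_Y(X)}{p_q(X)},\qquad
\Gamma(\tau):=\sup_q\E_q\big[L(Y,f_q(X))\1_{\{\imath_q>\tau\}}\big].\]
Logarithms are natural. Under (M) or (G), we prove that as $d\to\infty$, uniformly in $\cS$ and $n$,
\begin{equation}\label{eq.main}
\Elab_n=\Gamma(\log n)+o(1),\qquad \Eunl_n=\Gamma(\log n)+o(1).
\end{equation}
We then give this quantity a geometric form. The training data let the detector match the Bayes risk on a subset of $\cS$ of capacity about $\log n$, and on the remaining hypotheses it pays Wald's minimax risk. With the best choice of the subset, no method does better. For $\cS=\cY^d$ this gives a single-letter formula, in which the channel capacity $C$ is the threshold exponent of the sample size and the channel dispersion gives the width of the transition. Finally, the MLE reaches this threshold with labels but can miss it without them.

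Section~\ref{sec.general} proves \eqref{eq.main} for labeled data, and Section~\ref{sec.capacity} derives the capacity formulas. Section~\ref{sec.unlabeled} treats unlabeled data. Section~\ref{sec.final} compares the results with the case of two hypotheses and states their limits.

\section{Excess Risk in the General Case with Labeled Data}\label{sec.general}
The loss is bounded uniformly in $d$, so in the general arguments we rescale it to have $0\le L\le1$. We abbreviate $L(Y,f(X))$ to $L(f)$. Unless stated otherwise, $o(1)$ refers to $d\to\infty$ and is uniform in $\cS$, $n$, $\tau$, the prior, and the detectors involved. We often use the following consequence of Markov's inequality. For any probability density $Q$ and any $\gamma>0$,
\begin{equation}\label{eq.markov}
\P_q\Big(\imath_q>\log\frac{p_Y(X)}{Q(X)}+\gamma\Big)\le e^{-\gamma}.
\end{equation}

The main tool is that a single unlabeled signal can be used to estimate the losses of arbitrary detectors on a slightly perturbed copy of that signal.

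\begin{lemma}\label{lem.validate}
Let $K=K_d$ satisfy $\log K=o(\sqrt d)$. There exist $\delta_d\to0$ and a randomized map, not depending on $y$, that turns $X$ into a signal $X'$ and a function $\widehat L$ from actions to $[0,1]$, with the following properties for every $y$.
\begin{enumerate}
\item The law of $X'$ is within $\delta_d$ of $p_y$ in total variation.
\item For any detectors $f_1,\ldots,f_K$,
\[\E_y\max_{k}\big|\widehat L(f_k(X'))-L(y,f_k(X'))\big|\le\delta_d .\]
\end{enumerate}
\end{lemma}

Appendix~\ref{app.validate} contains the proof. Under (M), a small multiple of $\sqrt d$ coordinates can be replaced by noise without noticeably changing the law of $X$. The removed values then serve as a validation sample.

\begin{lemma}\label{lem.select}
Let $\log K=o(\sqrt d)$. For any detectors $f_1,\ldots,f_K$ there is a detector $f=f_1\vee\cdots\vee f_K$ such that, for every $y$,
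\begin{equation}\label{eq.select}
\E_yL(f)\le\E_y\min_kL(f_k)+o(1).
\end{equation}
Moreover, uniformly over priors $q$ and events $A$ determined by $(X,Y)$,
\begin{equation}\label{eq.bayes}
\E_q[L(f_q)\1_A]\le\E_q\big[\min_kL(f_k)\1_A\big]+o(1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $f$ output the action $f_k(X')$ with the smallest value of $\widehat L$. Its expected loss exceeds $\E_y\min_kL(y,f_k(X'))$ by at most $2\delta_d$. Replacing $X'$ by $X$ costs another $\delta_d$, which gives \eqref{eq.select}. Applying this to $f_q,f_1,\ldots,f_K$, we have
\[R_q^*\le\E_q[L(f_q)\1_{A^c}]+\E_q\big[\min_kL(f_k)\1_A\big]+o(1),\]
which is \eqref{eq.bayes}.
\end{IEEEproof}

\begin{remark}
The minimum in \eqref{eq.select} is inside the expectation, and the detectors need no regularity. By \eqref{eq.bayes}, the choice among Bayes detectors changes $\Gamma$ only by $o(1)$.
\end{remark}

\subsection{Minimax Lower Bound}
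\begin{thm}\label{thm.lower}
Assume (M) or (G). For any sequence $0\le\gamma_d=o(\sqrt d)$,
\[\Elab_n\ge\Gamma(\log n-\gamma_d)-o(1).\]
\end{thm}
\begin{IEEEproof}
Fix a prior $q$ and put $\tau=\log n-\gamma_d$. Draw $N=nd$ words $Z_1,\ldots,Z_N$ independently from $q$, and let $\widetilde q=N^{-1}\sum_i\delta_{Z_i}$. We bound the excess risk at $\widetilde q$, averaged over the words.

A sample from $\widetilde q$ is obtained by choosing a uniform index. With probability at least $1-1/d$, the test index differs from all the training indices. Given such indices, the test pair has the law induced by $q$ and is independent of the training data. Hence every learning rule satisfies
\begin{equation}\label{eq.learner}
\E R_{\widetilde q}(\widehat f)\ge R_q^*-1/d .
\end{equation}

Next we construct a detector that knows the words. Split the indices into groups of size at most $m=\lceil e^\tau/d\rceil$. This takes
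\[K=\lceil N/m\rceil\le d^2e^{\gamma_d}+1\]
groups, so $\log K=o(\sqrt d)$. For group $k$, use Shannon's threshold decoder \cite{Shannon}: find the first word $Z_i$ in the group with $p_{Z_i}(X)>e^\tau p_q(X)$. Let $f_k$ output an action of zero loss for that word, or an arbitrary action if there is none.

When $\imath_q>\tau$, the true word passes this test. Each other word of its group is independent of the test pair and passes with probability at most $e^{-\tau}$. Therefore $\min_kL(f_k)=0$ on $\{\imath_q>\tau\}$, except with probability $(m-1)e^{-\tau}\le1/d$. Applying \eqref{eq.select} to $f_q,f_1,\ldots,f_K$ for each realization of the words gives
\[\E R^*_{\widetilde q}\le\E_q[L(f_q)\1_{\{\imath_q\le\tau\}}]+o(1).\]
Subtract this from \eqref{eq.learner} and take the supremum over $q$.
\end{IEEEproof}

\subsection{Upper Bound}
Let $\widehat q$ be the MLE of $q$, which is the empirical distribution of the training labels. The plug-in detector handles the outcomes with small information density. The proof uses the truncation argument of \cite{HanVerdu,CD}.

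\begin{lemma}\label{lem.plugin}
For $\tau=\log n-3\log d$,
\[\E\big[L(f_{\widehat q})\1_{\{\imath_q\le\tau\}}\big]\le R_q^*+o(1).\]
\end{lemma}
\begin{IEEEproof}
Fix $x$ and put $v(y)=p_y(x)/p_q(x)$, so that $\int v\,dq=1$. Define
\[\Lambda(a)=\int v(y)\1_{\{v(y)\le e^\tau\}}L(y,a)\,dq(y),\]
and define $\widehat\Lambda$ in the same way with $\widehat q$ in place of $q$, keeping $v$ unchanged. Since $f_{\widehat q}$ is Bayes for $\widehat q$,
\[\widehat\Lambda(f_{\widehat q}(x))\le\int v(y)L(y,f_{\widehat q}(x))\,d\widehat q(y)
\le\int v(y)L(y,f_q(x))\,d\widehat q(y).\]
The last expression has mean $\E_q[L(f_q)|X=x]$.

For each $\delta>0$, the actions have a $\delta$-net of size $e^{O(d)}$ for the distance $\sup_y|L(y,a)-L(y,a')|$. Thus they have an $o(1)$-net of size at most $e^{d^2}$. The variable $\widehat\Lambda(a)$ is an average of $n$ independent terms in $[0,e^\tau]$, each with mean $\Lambda(a)$ and variance at most $e^\tau$. Bernstein's maximal inequality \cite{BLM} on the net, together with $\E\int v\,d\widehat q=1$, gives
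\[\E\sup_a|\widehat\Lambda(a)-\Lambda(a)|
\le O\Big(\sqrt{d^2e^\tau/n}+d^2e^\tau/n\Big)+o(1)=o(1).\]
Hence $\E\Lambda(f_{\widehat q}(x))\le\E_q[L(f_q)|X=x]+o(1)$. Integrate against $p_q(x)$.
\end{IEEEproof}

The other outcomes are handled by a detector that uses no training data.

\begin{lemma}\label{lem.fallback}
For every real $\tau$ there is a detector $g_\tau$ such that
\[\sup_q\E_q\big[L(g_\tau)\1_{\{\imath_q>\tau\}}\big]\le\Gamma(\tau-\log d)+2/d .\]
\end{lemma}
\begin{IEEEproof}
Write $\phi_q(g)=\E_q[L(g)\1_{\{\imath_q>\tau\}}]$. Restrict the actions to a finite $(1/d)$-net. A randomized detector is then a finite vector of $L^\infty$ functions. These vectors form a convex, weak-$*$ compact set, on which each $\phi_q$ is affine and continuous. The minimax theorem \cite{Fan} gives
\[\min_g\sup_q\phi_q(g)=\sup_\Pi\min_g\sum_q\Pi(q)\phi_q(g),\]
where $\Pi$ ranges over finitely supported distributions on priors.

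Given $\Pi$, let $\bar q=\sum_q\Pi(q)q$. By \eqref{eq.markov} with $Q=p_{\bar q}$,
\[\phi_q(f_{\bar q})\le\E_q\big[L(f_{\bar q})\1_{\{\imath_{\bar q}>\tau-\log d\}}\big]+1/d .\]
The integrand on the right does not depend on $q$. The average under $\Pi$ is therefore at most $\Gamma(\tau-\log d)+1/d$. Rounding $f_{\bar q}$ to the net costs another $1/d$.
\end{IEEEproof}

\begin{thm}\label{thm.upper}
Assume (M) or (G). Let $\tau=\log n-3\log d$ and $\widehat f=f_{\widehat q}\vee g_\tau$. Then
\[\sup_q\ \E[R_q(\widehat f)]-R_q^*\le\Gamma(\log n)+o(1),\]
and consequently $\Elab_n=\Gamma(\log n)+o(1)$. Moreover, for any $0\le\gamma_d=o(\sqrt d)$,
\begin{equation}\label{eq.slow}
\sup_{t\ge0}\,[\Gamma(t-\gamma_d)-\Gamma(t)]=o(1).
\end{equation}
\end{thm}
\begin{IEEEproof}
By Lemmas~\ref{lem.select}, \ref{lem.plugin}, and \ref{lem.fallback},
\begin{align}
\E R_q(\widehat f)&\le\E[L(f_{\widehat q})\1_{\{\imath_q\le\tau\}}]+\E_q[L(g_\tau)\1_{\{\imath_q>\tau\}}]+o(1)\nonumber\\
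&\le R_q^*+\Gamma(\log n-4\log d)+o(1).\label{eq.pre}
\end{align}
Given $t\ge0$, put $n'=\lceil d^4e^t\rceil$. Apply Theorem~\ref{thm.lower} with $\gamma_d+4\log d+1$, and then \eqref{eq.pre}, both at sample size $n'$. Since $\Gamma$ is nonincreasing, we obtain
\[\Gamma(t-\gamma_d)\le\Elab_{n'}+o(1)\le\Gamma(t)+o(1).\]
This proves \eqref{eq.slow}, which in turn removes the shift $4\log d$ from \eqref{eq.pre}. Theorem~\ref{thm.lower} supplies the matching lower bound.
\end{IEEEproof}

\begin{remark}\label{rem.slow}
By \eqref{eq.slow}, multiplying the sample size by $e^{o(\sqrt d)}$ changes the minimax excess risk by $o(1)$, whatever $\cS$ and $n$ are. In particular, a polynomial factor in the amount of data never yields a fixed improvement.
\end{remark}

\section{Capacity Formulas with Labeled Data}\label{sec.capacity}
\subsection{Arbitrary Sets of Hypotheses}
\begin{defn}
For $T\subset\cS$, the {\bf capacity} and the {\bf minimax risk} of $T$ are
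\[\capa(T):=\sup_qI(Y;X),\qquad \cM(T):=\inf_f\sup_{y\in T}\E_yL(f),\]
where $q$ ranges over finitely supported priors on $T$. Both are zero for the empty set. For $\tau\ge0$, define
\[\Delta(\tau):=\inf\{\cM(\cS\setminus T):\ T\subset\cS\text{ Borel},\ \capa(T)\le\tau\},\]
and put $\Delta(\tau)=\cM(\cS)$ for $\tau<0$.
\end{defn}

\begin{thm}\label{thm.capacity}
Assume (M) or (G). For any sequence $\beta_d$ with $\beta_d/\sqrt d\to\infty$,
\[\Delta(\log n+\beta_d)-o(1)\le\Elab_n\le\Delta(\log n-\beta_d)+o(1).\]
\end{thm}
\begin{IEEEproof}
We use two facts. First, for finite $T$, a capacity-achieving prior $q$ satisfies $D(p_y\|p_q)\le\capa(T)$ on $T$, with equality on its support \cite{Gallager}. Second, there is a constant $c_0$ such that, for every $y$ and every prior $q$ on $\cY^d$ or $\mathbb B$,
\begin{equation}\label{eq.var}
\mathrm{Var}_y\log\frac{p_q(X)}{p_y(X)}\le c_0d .
\end{equation}
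Under (M), changing $x_j$ to $x_j'$ changes this logarithm by at most $\omega(x_j)+\omega(x_j')$, so \eqref{eq.var} follows from the Efron--Stein inequality. Under (G), its gradient is $\E_q[Y|X=x]-y$, which has norm at most $2\sqrt{sd}$, so the Gaussian Poincar\'e inequality applies \cite{BLM}. Put $\tau=\log n$ and $\beta=\beta_d$.

\emph{Lower bound.} By Lemma~\ref{lem.fallback} and Theorem~\ref{thm.upper},
\[b:=\sup_q\E_q[L(g_\tau)\1_{\{\imath_q>\tau\}}]\le\Elab_n+o(1).\]
Let $T=\{y\in\cS:\E_yL(g_\tau)>b+c_0d/\beta^2\}$. Suppose a finite subset of $T$ has capacity greater than $\tau+\beta$, and let $q$ achieve that capacity. The two facts and Chebyshev's inequality give $\P_q(\imath_q\le\tau)\le c_0d/\beta^2$. Then
\[\E_q[L(g_\tau)\1_{\{\imath_q>\tau\}}]\ge R_q(g_\tau)-c_0d/\beta^2>b,\]
a contradiction. Hence $\capa(T)\le\tau+\beta$, and
\[\Delta(\tau+\beta)\le\cM(\cS\setminus T)\le b+c_0d/\beta^2.\]

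\emph{Upper bound.} Let $T$ be nonempty with $\capa(T)\le\tau-\beta$. Take increasing finite subsets whose union is dense in $T$. A subsequence of their capacity-achieving priors converges weakly to a prior $q^*$ on the closure of $T$, and the marginal densities converge pointwise. By lower semicontinuity of relative entropy, $D(p_y\|p_{q^*})\le\tau-\beta$ for all $y\in T$. Thus \eqref{eq.markov} and \eqref{eq.var} give, for every $q$,
\[\P_q(Y\in T,\ \imath_q>\tau)\le e^{-\beta/2}+4c_0d/\beta^2=o(1).\]
This also holds when $T$ is empty. Applying \eqref{eq.bayes} with a nearly minimax detector for $\cS\setminus T$, we have
\[\E_q[L(f_q)\1_{\{Y\notin T\}}]\le\cM(\cS\setminus T)+o(1).\]
So $\Gamma(\tau)\le\cM(\cS\setminus T)+o(1)$. Take the infimum over $T$ and use Theorem~\ref{thm.upper}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm.capacity} reduces the learning problem to two quantities that involve no training data. The capacity of $\cS$ alone does not determine the answer. If $\cS$ is a reliable code, its capacity can be proportional to $d$ while $\cM(\cS)\to0$, and then no training is needed.
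\end{remark}

\subsection{Unrestricted Priors}
Under (M), consider one coordinate with input law $\mu$. Let $I(\mu)$ be its mutual information and $r(\mu)$ its Bayes risk. Let $C=\max_\mu I(\mu)$, let $\mu^*$ be the maximizer, and let $V$ be the variance of the one-coordinate information density under $\mu^*$. Thus $V$ is the channel dispersion \cite{PPV}. We verify in Appendix~\ref{app.single} that $\mu^*$ is unique and $V>0$. Write $\Phi$ for the standard normal distribution function.

\begin{thm}\label{thm.single}
Let $d\to\infty$ with $(\log n)/d\to\lambda\in[0,\infty)$.
\begin{enumerate}
\item Under (M) with $\cS=\cY^d$,
\[\Elab_n\to\begin{cases}\max\{r(\mu):I(\mu)\ge\lambda\},&\lambda<C,\\ 0,&\lambda>C.\end{cases}\]
\item In the same setting, if $\log n=dC+t\sqrt{dV}+o(\sqrt d)$ for a fixed real $t$, then
\[\Elab_n\to r(\mu^*)\,\Phi(-t).\]
\item Under (G) with $\cS=\mathbb B$, the limit is $s/(1+s)$ if $\lambda<\frac12\log(1+s)$, and $0$ if $\lambda>\frac12\log(1+s)$.
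\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app.single}.

\begin{remark}\label{rem.mle}
For $\lambda>C$, the proof shows that $\P_q(\imath_q>\log n-3\log d)\to0$ uniformly in $q$. By Lemma~\ref{lem.plugin}, the plug-in detector $f_{\widehat q}$ alone then has vanishing excess risk.
\end{remark}

\begin{remark}
Consider the bit error rate on a binary symmetric channel with crossover probability $p\in(0,1/2)$. The limit is $p$ below capacity, $p\,\Phi(-t)$ in the transition, and $0$ above capacity. The required sample size is thus about $e^{dC}$, exponentially smaller than the number $2^d-1$ of free parameters. The transition also shows that the order $\sqrt d$ in Remark~\ref{rem.slow} cannot be improved.
\end{remark}

\section{Excess Risk with Unlabeled Data}\label{sec.unlabeled}
We now remove the labels. The formulas of the previous sections remain valid.

\begin{thm}\label{thm.unlabeled}
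Assume (M) or (G). Uniformly in $\cS$ and $n$,
\[\Eunl_n=\Gamma(\log n)+o(1)=\Elab_n+o(1).\]
In particular, Theorems~\ref{thm.capacity} and \ref{thm.single} hold for $\Eunl_n$.
\end{thm}
\begin{IEEEproof}
Only the upper bound needs proof. Suppose first that $n<d^2$, and use $g_\tau$ with $\tau=-\log d$. Since $\E_qe^{-\imath_q}=1$, we have $\P_q(\imath_q\le\tau)\le1/d$. By Lemma~\ref{lem.fallback} and \eqref{eq.slow}, the risk is at most
\[\Gamma(-2\log d)+3/d=\Gamma(\log n)+o(1).\]

Now let $n\ge d^2$ and $m=\lfloor n/d^2\rfloor$. Partition the ambient Euclidean space into cubes of side $d^{-2}$, and choose one point of $\cS$ in each cube that meets $\cS$. The resulting set $\cS'$ has $\log|\cS'|=O(d\log d)$. Moving a hypothesis to its representative changes $p_y$ by $O(1/d)$ in total variation and changes the loss uniformly by $o(1)$. So every $q$ has a rounded version $q'$ on $\cS'$ with
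\[\sup_f|R_q(f)-R_{q'}(f)|=o(1).\]

The detector of Theorem~\ref{thm.upper} depends on the training data only through the labels. Let $\mathcal F$ be the collection of detectors it produces from all sequences of $m$ labels in $\cS'$. Then $\log|\mathcal F|=O(md\log d)$. Applying Theorem~\ref{thm.upper} to $q'$ shows that, for every $q$,
\[\min_{f\in\mathcal F}R_q(f)\le R_q^*+\Gamma(\log m)+o(1).\]

Apply Lemma~\ref{lem.validate} with $K=1$ independently to each training signal, obtaining pairs $(X'^{(i)},\widehat L_i)$. Define
\[\widehat R(f)=\frac1n\sum_{i=1}^n\widehat L_i\big(f(X'^{(i)})\big),\]
where each term is averaged over the internal randomness of $f$. The terms are independent and lie in $[0,1]$, and $|\E\widehat R(f)-R_q(f)|\le2\delta_d$ for every $f$. By Hoeffding's maximal inequality, the minimizer of $\widehat R$ over $\mathcal F$ has expected risk at most
\[\min_{f\in\mathcal F}R_q(f)+4\delta_d+O\Big(\sqrt{\log(2|\mathcal F|)/n}\Big).\]
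The last term is $O(\sqrt{(\log d)/d})$. Finally, $\Gamma(\log m)=\Gamma(\log n)+o(1)$ by \eqref{eq.slow}.
\end{IEEEproof}

\begin{remark}
The per-coordinate form of the loss matters. Suppose the task is to guess the parity of $Y$ over a binary symmetric channel with crossover probability $p<1/2$. The argument of Remark~\ref{rem.mle} still gives vanishing excess risk with labels when $\lambda>C$. The uniform priors on even and on odd words both have zero Bayes risk, but their output laws have $\chi^2$ divergence $(1-2p)^{2d}$ from the uniform law. Without labels they cannot be distinguished when $\lambda<-2\log(1-2p)$, which exceeds $C$ for $p$ near $1/2$.
\end{remark}

The detector in Theorem~\ref{thm.unlabeled} minimizes an estimated risk. The natural alternative, used in \cite{JZN}, is to plug in an unlabeled MLE
\[\widehat q\in\arg\max_q\sum_{i=1}^n\log p_q(X^{(i)}).\]
In high dimensions this can require exponentially more data.

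\begin{thm}\label{thm.mle}
Let $\cS=\{0,1\}^d$, let the loss be the bit error rate, and let $W_0$ and $W_1$ be Bernoulli with means $0.8$ and $0.9$. Then $C<0.011$, so $\Eunl_n\to0$ whenever $n\ge e^{0.011d}$. However, if $q$ is the point mass at the zero word and $n\le e^{0.09d}$, every unlabeled MLE satisfies
\[\E[R_q(f_{\widehat q})]-R_q^*\ge0.1-o(1).\]
\end{thm}
\begin{IEEEproof}
Both $W_0$ and $W_1$ have relative entropy less than $0.011$ from the Bernoulli law with mean $0.85$. This bounds $C$, and the first claim follows from Theorems~\ref{thm.single} and \ref{thm.unlabeled}.

The optimality conditions for the MLE state that
\[\frac1n\sum_{i=1}^n\frac{p_y(X^{(i)})}{p_{\widehat q}(X^{(i)})}\le1\quad\text{for all }y,\]
with equality on the support of $\widehat q$. The inequality implies $np_{\widehat q}(X^{(i)})\ge\max_{y'}p_{y'}(X^{(i)})$. So every support point $y$ satisfies
\begin{equation}\label{eq.support}
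\sum_{i=1}^n\xi_i(y)\ge1,\qquad \xi_i(y):=\frac{p_y(X^{(i)})}{\max_{y'}p_{y'}(X^{(i)})}.
\end{equation}
The variable $\xi_i(y)$ is a product of independent factors. A factor has mean $41/45$ if $y_j=0$ and $9/10$ if $y_j=1$. Since $\log(45/41)>0.093$, the sum in \eqref{eq.support} has mean at most $e^{-0.003d}$.

Let $|\cdot|$ denote Hamming weight. The binary relative entropy $D(0.6\|0.8)$ exceeds $0.1$, so with probability $1-o(1)$ all training signals have $|X^{(i)}|\ge0.6d$. If $|y|\le0.55d$, then
\[0\le\xi_i(y)\1_{\{|X^{(i)}|\ge0.6d\}}\le b:=(8/9)^{0.05d}.\]
By Chernoff's bound, the sum of these truncated variables reaches $1$ with probability at most $(e^{1-0.003d})^{1/b}$. This is doubly exponentially small. A union bound over $y$ shows that, with probability $1-o(1)$, every support point of every MLE has weight greater than $0.55d$.

On this event, for every test signal, the posterior probabilities of $Y_j=1$ under $\widehat q$ average more than $0.55$. At least one tenth of them must exceed $1/2$. The plug-in detector therefore errs in at least $0.1d$ coordinates, whereas $R_q^*=0$.
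\end{IEEEproof}

\section{Final Remarks}\label{sec.final}
Under (M) or (G), the price of not knowing a high-dimensional prior is determined by two elements:
\begin{enumerate}
\item The capacity of the set of hypotheses on which the prior is learned.
\item The minimax risk of the hypotheses that remain.
\end{enumerate}
Table~\ref{tab} compares this with the conclusions of \cite{JZN}. The agreement between labeled and unlabeled data persists, and holds for the limiting minimax value itself. The optimality of the unlabeled MLE does not persist.

\begin{table}[ht]
\caption{Two Hypotheses Compared with High-Dimensional Hypotheses}\label{tab}
\centering
\begin{tabular}{l|c|c}
\hline\hline
 & Two separated hypotheses, margin $\alpha$ \cite{JZN} & Model (M) with $\cS=\cY^d$\\
\hline
Best detector, labeled & rate $n^{-(1+\alpha)/2}$ & limit given by Theorem~\ref{thm.single}\\
Best detector, unlabeled & same rate achievable & same limit\\
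MLE, labeled & attains the rate & succeeds for $\lambda>C$\\
MLE, unlabeled & attains the rate & can fail at $\lambda=8C$\\
\hline
\end{tabular}
\end{table}

The error in our formulas is additive, so they do not give the speed of convergence once the excess risk is small. They do not cover block error probability or channels with zeros. The detectors are not computationally efficient, and $g_\tau$ is obtained from a minimax theorem. The exact threshold of the unlabeled MLE is also left open.

\appendices
\section{Proof of Lemma~\ref{lem.validate}}\label{app.validate}
For each fixed $\delta\in(0,1/2)$, we construct a map for which both errors are $O(\delta)+o(1)$. Letting $\delta$ tend to zero slowly with $d$ proves the lemma. Clipping $\widehat L$ to the range of $L$ only decreases its error, so we analyze it before clipping. We also condition on the internal randomness of the detectors.

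Masking coordinates is a familiar device in self-supervised denoising \cite{Krull,Batson}. The Gaussian splitting below is the one used in the coupled bootstrap \cite{OLT}. Here the perturbations are taken small enough to preserve the law of the whole signal.

\subsection{Memoryless Model}
The map $x\mapsto w(x|\cdot)$ takes values in the Polish space of positive continuous functions on $\cY$. By tightness, there are increasing measurable sets $E_m$, each mapped into a compact subset of that space, with $\nu(E_m)\to1$. The continuous functions $u\mapsto W_u(E_m^c)$ decrease to zero, uniformly by Dini's theorem. Fix one of these sets $E$ with $\sup_uW_u(E^c)\le\delta$.

Let $\nu_E=\nu(\cdot|E)$. On $E$, the law $W_u$ has density $\rho(u,x)=\nu(E)w(x|u)$ with respect to $\nu_E$. By compactness, $1/B\le\rho\le B$ for some $B\ge1$.

The functions $u\mapsto\int h\,dW_u$, with $h$ bounded and measurable, are dense in $C(\cY)$. Otherwise, by the Hahn--Banach and Riesz theorems, a nonzero signed measure would annihilate all of them. Taking $h=1$ shows that its positive and negative parts have equal mass. After normalization they would be distinct probability measures with the same mixture, contrary to (M).

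The functions $u\mapsto\rho(u,x')\ell(u,a)$, indexed by $x'\in E$ and scalar actions $a$, form a precompact subset of $C(\cY)$. Approximating the members of a finite net, we obtain a bounded measurable function $h$ such that
\begin{equation}\label{eq.inverse}
\Big|\int h(x;x',a)\,dW_u(x)-\rho(u,x')\ell(u,a)\Big|\le\delta/B
\end{equation}
for all $u$, $a$, and $x'\in E$. None of $E$, $B$, and $h$ depends on $d$.

Put $\epsilon=\delta/\sqrt{Bd}$, and draw independent Bernoulli variables $H_j$ with mean $\epsilon$. Set $X_j'=X_j$ if $H_j=0$, and draw $X_j'$ independently from $\nu_E$ if $H_j=1$. Define
\[\widehat L(a)=\frac1{\epsilon d}\sum_{j:H_j=1}h(X_j;X_j',a_j).\]

\emph{Property 1.} Given $y_j=u$, the law of $X_j'$ is $(1-\epsilon)W_u+\epsilon\nu_E$. Its relative entropy from $W_u$ is at most
\[\epsilon^2\chi^2(\nu_E\|W_u)\le\epsilon^2B=\delta^2/d.\]
Additivity and Pinsker's inequality bound the total variation distance by $\delta$.

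\emph{Property 2.} Fix $y$ and condition on $X'$. The pairs $(H_j,X_j)$ remain independent. If $X_j'\notin E$, then $H_j=0$. Otherwise, writing $\rho_j=\rho(y_j,X_j')$,
\[\P_y(H_j=1|X')=\frac{\epsilon}{\epsilon+(1-\epsilon)\rho_j}\le B\epsilon .\]
Given also $H_j=1$, the removed value $X_j$ has law $W_{y_j}$. By \eqref{eq.inverse}, when $X_j'\in E$ the conditional mean of $H_jh(X_j;X_j',a_j)/\epsilon$ is within $\delta+\epsilon B^2$ of $\ell(y_j,a_j)$. Hence, for every action $a$,
\[\big|\E_y[\widehat L(a)|X']-L(y,a)\big|\le\delta+\epsilon B^2+\frac1d\sum_j\1_{\{X_j'\notin E\}} .\]
The last term does not depend on $a$ and has mean at most $\delta$.

The terms of the sum defining $\widehat L(a)$ are bounded by $\|h\|_\infty$, and their total conditional variance is at most $B\epsilon d\|h\|_\infty^2$. Since $\epsilon d=\delta\sqrt{d/B}$, Bernstein's inequality gives
\[\P_y\big(|\widehat L(a)-\E_y[\widehat L(a)|X']|>\delta\,\big|\,X'\big)\le2e^{-c\sqrt d},\]
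where $c>0$ does not depend on $d$, $y$, $a$, or $X'$. The actions $f_k(X')$ are fixed by the conditioning. A union bound shows that the expected maximal error after clipping is at most
\[3\delta+\epsilon B^2+2Ke^{-c\sqrt d}=3\delta+o(1).\]

\subsection{Gaussian Model}
We work with the unscaled loss. Let $\epsilon^2=\delta/\sqrt d$, draw $Z\sim N(0,I_d)$ independently, and put
\[X'=X+\epsilon Z,\qquad X''=X-Z/\epsilon .\]
Given $y$, these vectors are jointly Gaussian and uncorrelated, hence independent. The relative entropy of the law of $X'$ from $p_y$ is
\[\tfrac d2\big(\epsilon^2-\log(1+\epsilon^2)\big)\le\delta^2/4,\]
which gives Property 1. Define
\[\widehat L(a)=\big(\|a\|^2-2\langle a,X''\rangle+\|X'\|^2\big)/d-1.\]
Then
\[\widehat L(a)-L(y,a)=-\frac2d\langle a,X''-y\rangle+\Big(\frac{\|X'\|^2-\|y\|^2}{d}-1\Big).\]
The second term does not depend on $a$ and has mean absolute value $O(d^{-1/2})$. Given $X'$, the first is a centered Gaussian with variance at most $4s(1+\epsilon^{-2})/d$. Its expected maximum absolute value over $K$ actions is therefore
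\[O\Big(\big(\log(2K)/(\delta\sqrt d)\big)^{1/2}\Big)=o(1).\]
This proves Property 2.

\section{Proof of Theorem~\ref{thm.single}}\label{app.single}
By Theorem~\ref{thm.upper}, it suffices to evaluate $\Gamma(\log n)$. We first treat (M).

\emph{Preliminaries.} Let $D(u,\mu)$ and $v(u,\mu)$ be the mean and variance of $\log(dW_u/dW_\mu)$ under $W_u$. For each $x$, this logarithm is jointly continuous in $(u,\mu)$, with the weak topology on $\mu$, and is bounded in absolute value by $\omega(x)$. The third moment bound and the continuity of $W_u$ in total variation then make $D$ and $v$ jointly continuous. In particular, the concave function $I(\mu)=\int D(u,\mu)\,d\mu(u)$ is continuous.

The capacity-achieving output law is unique and satisfies $D(u,\mu^*)\le C$ for all $u$, with equality $\mu^*$-almost everywhere \cite{Kemperman}. Identifiability makes $\mu^*$ unique and $C$ positive. The equality gives $V=\int v(u,\mu^*)\,d\mu^*(u)$. Since the densities are positive, $v(u,\mu^*)=0$ would force $W_u=W_{\mu^*}$. Hence $V>0$.

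For a scalar detector $\psi$, write $\bar\ell_\psi(u)=\int\ell(u,\psi(x))\,dW_u(x)$. These functions are uniformly bounded and equicontinuous. So $r(\mu)=\inf_\psi\int\bar\ell_\psi\,d\mu$ is continuous.

\emph{Lower bounds.} Take $q=\mu^{\otimes d}$ with its coordinatewise Bayes detector. The loss converges in probability to $r(\mu)$, and $\imath_q$ is a sum of independent, identically distributed terms with mean $I(\mu)$. Thus
\[\liminf\Gamma(\log n)\ge r(\mu)\quad\text{whenever }I(\mu)>\lambda.\]
If $\lambda<C$ and $I(\mu)=\lambda$, mix $\mu$ with a small amount of $\mu^*$, and use the concavity of $I$ and the continuity of $r$. This proves the lower bound in part 1. For part 2, take $\mu=\mu^*$. The central limit theorem gives $\P_q(\imath_q>\log n)\to\Phi(-t)$.

\emph{Upper bounds.} Fix $\delta>0$, and let $\mu_y$ be the empirical distribution of the coordinates of $y$. By equicontinuity, there are finitely many scalar detectors $\psi_k$ with $\min_k\int\bar\ell_{\psi_k}\,d\mu\le r(\mu)+\delta$ for all $\mu$. Given $y$, the loss of $\psi_k$ applied coordinatewise has mean $\int\bar\ell_{\psi_k}\,d\mu_y$ and variance $O(1/d)$. So \eqref{eq.bayes} gives
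\begin{equation}\label{eq.type}
\Gamma(\log n)\le\sup_q\E_q\big[r(\mu_Y)\1_{\{\imath_q>\log n\}}\big]+\delta+o(1).
\end{equation}

By compactness, there are also finitely many laws $\mu_k$ with $\min_k\int D(u,\mu_k)\,d\mu(u)\le I(\mu)+\delta$ for all $\mu$. Apply \eqref{eq.markov} to the density of each $W_{\mu_k}^{\otimes d}$ with $\gamma=\log d$, and then apply Chebyshev's inequality given $Y$. We obtain, uniformly in $q$,
\begin{equation}\label{eq.spectrum}
\P_q\big(\imath_q>d(I(\mu_Y)+2\delta)\big)=o(1).
\end{equation}
Let $U_\delta=\{\mu:I(\mu)\ge\lambda-3\delta\}$. By \eqref{eq.spectrum}, the expectation in \eqref{eq.type} may be restricted to $\mu_Y\in U_\delta$ at a cost of $o(1)$. As $\delta\downarrow0$, these compact sets decrease to $\{\mu:I(\mu)\ge\lambda\}$, and they are eventually empty if $\lambda>C$. This proves part 1.

For part 2, we have $\lambda=C$, and $U_\delta$ decreases to $\{\mu^*\}$. Let $Q$ be the density of $W_{\mu^*}^{\otimes d}$. By \eqref{eq.markov}, \eqref{eq.type}, and \eqref{eq.spectrum},
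\[\Gamma(\log n)\le\sup_{y:\mu_y\in U_\delta}r(\mu_y)\,
\P_y\Big(\log\frac{p_y(X)}{Q(X)}>\log n-\log d\Big)+\delta+o(1).\]
The logarithm is a sum of independent terms with uniformly bounded third absolute moments. Its mean is at most $dC$, and its variance is $dV_y$, where $V_y=\int v(u,\mu^*)\,d\mu_y(u)$. For small $\delta$, the quantities $V_y$ and $r(\mu_y)$ are uniformly close to $V$ and $r(\mu^*)$. By the Berry--Esseen theorem, the probability is at most $\Phi(-t\sqrt{V/V_y})+o(1)$. Letting $d\to\infty$ and then $\delta\downarrow0$ proves part 2.

\emph{Gaussian model.} The estimate $sX/(1+s)$, projected onto $\mathbb B$, has risk at most $s/(1+s)$ at every $y\in\mathbb B$. Also $\capa(\mathbb B)\le\frac d2\log(1+s)$. Theorem~\ref{thm.capacity}, with $T=\emptyset$ and $T=\mathbb B$, gives the two upper bounds.

For the lower bound, choose $s'<s$ with $\frac12\log(1+s')>\lambda$. Let $q_0=N(0,s'I_d)$, and let $q$ be $q_0$ conditioned on $\mathbb B$. Since $q_0(\mathbb B)\to1$, we have $p_q\le2p_{q_0}$ for large $d$. Hence $\imath_q\ge\imath_{q_0}-\log2$, and $\P_q(\imath_q>\log n)\to1$ by the law of large numbers. Because $f_q$ takes values in $\mathbb B$, the event $Y\notin\mathbb B$ contributes $o(1)$ to its risk under $q_0$. Therefore
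\[R_q^*\ge R_{q_0}(f_q)-o(1)\ge\frac{s'}{1+s'}-o(1).\]
Letting $s'\uparrow s$ completes the proof.

\end{document}
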